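# The Price of Feature Co-occurrence: A Sharp Width Law for Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** How wide must a sparse autoencoder (SAE) be to contain all $n$ features of data in superposition? We study the model of Chen, Sheen, Xiong, Wang and Yang (2025), with coefficients bounded away from zero. Each sample mixes at most $s$ incoherent features, and a feature appears in at most a fraction $\rho$ of the samples containing another. That work points to $\rho\approx n^{-1/2}$ as the critical level for both identifiability and learning. We show that there are two critical levels, and that neither depends on $n$.

For $\rho<1/(s^2-s+1)$, the features are identifiable and can be learned efficiently with exactly $n$ neurons. This threshold is exact whenever $s-1$ is a prime power. For $\rho\gg1/s$, recovery can require width exponential in the dimension. In between, equally frequent features can be learned with
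$$W(s,\rho)=\prod_{t\ge1}\bigl(1+s(s\rho)^t\bigr)$$
neurons per feature, up to a factor arbitrarily close to one. On an infinite family of parameters, no method does better by more than a factor $1+o(1)$, even for Gaussian features. A learner that may choose any valid set of features still cannot save a factor $s^5$ in polynomial time, unless $\mathrm P=\mathrm{NP}$.

> **TL;DR**
> 1. Identifiability ends at co-occurrence $1/(s^2-s+1)$, but learnability continues to order $1/s$.
> 2. At $\rho=s^{-1-\gamma}$, the optimal width is $n\,s^{1/(2\gamma)-O(1)}$.
> 3. Bias adaptation attains this width if each neuron first prunes its own data buffer.
> 4. The extra width is necessary both statistically and computationally.

## 1 Introduction

SAEs are used to split the activations of language models into interpretable directions (Bricken et al., 2023). They are made very wide, and runs with different seeds often disagree (Paulo and Belrose, 2025). One would like to know how much width and how much disagreement the data themselves can force.

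Chen et al. (2025) give a setting in which to ask this. Their coefficient matrix is deterministic, and its main constraint is a bound $\rho$ on feature co-occurrence. For constant sparsity $s$ and $\rho\ll n^{-1/2}$, they prove identifiability. For Gaussian features of comparable frequency, they also prove that a simplified bias adaptation algorithm aligns some neuron with each feature. With equal coefficients, that guarantee uses more than $n^{1+s/2}$ neurons. They interpret the common condition on $\rho$ as a link between identifiability and learnability. This leaves two questions:

1. How much co-occurrence can identifiability and learning tolerate, and do they fail together?
2. At a given level of co-occurrence, what is the smallest width at which any method recovers every feature?

Table 1 summarizes the answers.

| Co-occurrence | Always identifiable | Optimal width | Result |
|---|---|---|---|
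| $\rho<1/(s^2-s+1)$ | yes | $n$ | Theorem 4.1 |
| $\rho=s^{-1-\gamma}$, $0<\gamma<1$ | no | $n\,s^{1/(2\gamma)-O(1)}$ | Theorems 5.1 and 5.3 |
| $\rho\gg1/s$ | no | $e^{\Omega(d)}$ | Theorem 5.4 |

*Table 1: Worst-case recovery for large $s$ in dimension $d$. The middle row assumes equal feature frequencies.*

The middle row is the main result. There the data may have many equally good decompositions. An SAE can still contain the true features, but only by containing their rivals as well, and we count the rivals to leading order. For example, at $\rho\approx s^{-4/3}$ the optimal width is $(2+o(1))sn$. As $\gamma\to0$, the overhead exceeds every fixed power of $s$.

One could object that any of the rival decompositions should count as a correct answer. Theorem 5.3 shows that this concession barely helps an efficient learner. Listing all candidate features is easy, while discarding most of the wrong ones is NP-hard.

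### 1.1 Related Works

**Theory of SAEs.** Besides Chen et al. (2025), Nelson et al. (2026) and Peng et al. (2026) prove identifiability when supports and coefficient values are sufficiently rich. Peng et al. also show that near-optimal dictionaries recover the prevalent features. We assume no such richness, and our lower bounds use binary coefficients. Tang et al. (2025) exhibit spurious solutions of SAE objectives. To our knowledge, no earlier work gives matching upper and lower bounds on width in terms of co-occurrence.

**Sparse dictionary learning.** Thresholding inner products and clustering the resulting graph is due to Arora, Ge and Moitra (2014) and Agarwal et al. (2013), who treat random supports. Awasthi and Vijayaraghavan (2018) treat arbitrary and semirandom supports with random values. Tillmann (2015) proves that general dictionary learning is NP-hard. Our hardness result holds for orthonormal features and permits a much wider output.

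**Overlapping communities.** The closest precursor of our upper bound is by Arora, Ge, Sachdeva and Schoenebeck (2012). They use common neighborhoods of samples to find well-separated cliques of comparable size. Their overhead is $2^{\tilde O(\log^2s)}$ when each vertex lies in $s$ cliques. Balcan et al. (2013) give related counting bounds and planted-clique hardness in general graphs. A quasi-polynomial upper bound is thus implicit in earlier work. The exact product $W$ and its statistical and computational necessity are new.

**Hypergraphs and finite geometry.** The scale $s^2$ appears in the theorems of Bruck (1963) and Deza (1974). It also appears in the reconstruction of hypergraphs with uniformly bounded codegrees from their line graphs (Bhattacharya et al., 2021). Theorem 4.1 gives the exact constant under a relative condition that allows arbitrary frequencies. Our proofs use a theorem of Füredi (1981), orthogonal spreads (Kantor, 1982), and the idea of protecting an NP witness by a list-decodable code (Kumar and Sivakumar, 1999).

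**Notation.** We write $[n]=\{1,\dots,n\}$, and $\angle(u,v)$ for the angle between two vectors. The constants $c_0,C_0>0$ are absolute. Throughout, $s\ge3$.

## 2 Preliminaries

**A model for feature recovery.** The data matrix $X\in\mathbb R^{N\times d}$ has rows $x_\ell$. In a factorization $X=HV$, the rows $v_1,\dots,v_n$ of $V$ are the features and the rows $h_\ell$ of $H$ are the coefficients. The *support* of feature $i$ is $D_i=\{\ell:H_{\ell i}\ne0\}$, assumed nonempty. The features of sample $\ell$ form the set $S_\ell=\{i:H_{\ell i}\neq0\}$.

**Definition 2.1.** The factorization is an *$(s,\rho)$-decomposition* if, for some $\kappa\ge1$ and $\mu\ge0$:

- **(H1) Sparsity:** $1\le|S_\ell|\le s$ for all $\ell$.
- **(H2) Non-degeneracy:** the nonzero entries of $H$ lie in $[1,\kappa]$.
- **(H3) Co-occurrence:** $|D_i\cap D_j|\le\rho|D_i|$ for all $i\ne j$.
- **(V1) Incoherence:** $|\langle v_i,v_j\rangle-\mathbf 1\{i=j\}|\le\mu$ for all $i,j$, where $\delta:=\kappa^2s^2\mu<1/2$.

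Its *imbalance* and *error level* are
$$B=\frac{\max_i|D_i|}{\min_i|D_i|},\qquad \varepsilon=2\kappa^3s\rho+\delta .$$
It is *binary* if $\kappa=1$ and *balanced* if $B=1$.

Our $\rho$ is the $\rho_2$ of Chen et al. Condition (H2) is stronger than theirs, which bounds only the average nonzero coefficient. We take the overall scale of the data as known. *Gaussian features* are i.i.d. $\mathcal N(0,I_d/d)$. They satisfy (V1) with high probability once $d\ge C_0\kappa^4s^4\log n$, so $n$ may far exceed $d$.

A vector $w$ *recovers* $v_i$ if $\cos(w,v_i)\ge0.9$. As in Chen et al., an SAE recovers a feature if one of its neurons does.

**The data graph.** Call $\ell$ and $\ell'$ *adjacent* if $\langle x_\ell,x_{\ell'}\rangle>1/2$. Let $\Gamma(\ell)$ be the set of samples adjacent to $\ell$, which includes $\ell$. This graph depends only on $X$.

**Lemma 2.2.** In any $(s,\rho)$-decomposition, two samples are adjacent if and only if they share a feature. If $\ell\notin D_i$, then $|\Gamma(\ell)\cap D_i|\le s\rho|D_i|$. In particular, every support is a maximal clique when $s\rho<1$.

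*Proof.* By (V1),
$$|\langle V^\top a,V^\top a'\rangle-\langle a,a'\rangle|\le\delta\quad\text{whenever }\|a\|_1,\|a'\|_1\le\kappa s.\tag{1}$$
The product $\langle h_\ell,h_{\ell'}\rangle$ is at least $1$ if the samples share a feature, and is $0$ otherwise. Hence $\Gamma(\ell)=\bigcup_{j\in S_\ell}D_j$. Now sum (H3) over $j\in S_\ell$. ∎

**SAE architecture.** We use tied weights and JumpReLU activation:
$$f(x)=\sum_{m=1}^M a_m\,w_m\langle w_m,x\rangle\,\mathbf 1\{\langle w_m,x\rangle+b_m>0\}.$$
In the small-output-scale limit of Chen et al., the neurons decouple. The negative gradient of the reconstruction loss for one neuron is then proportional to $g=\sum_{\ell\text{ active}}\langle w,x_\ell\rangle x_\ell$.

A *bias adaptation step* with target frequency $p$ sets the bias so that the $pN$ samples with the largest pre-activations are active. It then replaces $w$ by $(w+\eta g)/\|w+\eta g\|$, where $\eta>0$ is the learning rate.

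## 3 Algorithm: Pruned Bias Adaptation

We give each neuron a buffer of samples, which it shrinks before training. The neuron repeatedly copies a random buffered sample into its weight, uses bias $-1/2$, and discards the samples on which it stays silent.

> **Prune$(A)$.** Draw $\ell$ uniformly from $A$ and replace $A$ by $A\cap\Gamma(\ell)$. Repeat until every member of the current set has been drawn, and return that set.
>
> **Train$(A)$.** Initialize $w$ as the unit vector along $\sum_{\ell\in A}x_\ell$. Run any number of bias adaptation steps on the full data with $p=|A|/N$.

Repeated draws change nothing and can be skipped, so Prune takes at most $N$ steps. Each neuron obtains its target frequency from its own buffer.

> **Algorithm 1 (parallel).** Independently for each neuron, draw $\ell$ with probability proportional to $|\Gamma(\ell)|$. Compute the buffer $A=\mathrm{Prune}(\Gamma(\ell))$ and run Train$(A)$.

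The second algorithm avoids duplicate neurons. Put
$$\rho_\star=\frac1{s^2-s+1}.$$
Call a nonempty clique $C$ *isolated* if every sample outside it is adjacent to fewer than $s\rho_\star|C|$ of its members.

> **Algorithm 2 (sequential).** Start with an empty family $\mathcal F$ and repeat:
> 1. Pick $\ell$ for which $A_0=\Gamma(\ell)\setminus\bigcup\{D\in\mathcal F:\ell\in D\}$ is nonempty. Stop if there is none.
> 2. Let $C$ be the set of samples adjacent to every member of Prune$(A_0)$.
> 3. If $C$ is an isolated clique not in $\mathcal F$, add it to $\mathcal F$ and create a neuron by Train$(C)$.

A neuron whose buffer is a support stays monosemantic throughout training.

**Proposition 3.1.** Suppose $\varepsilon\le1/4$. For any learning rates, every iterate of Train$(D_i)$, including the initial one, satisfies $\cos(w,v_i)\ge\sqrt{1-2\varepsilon}$ and has active set exactly $D_i$.

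See Appendix A for the proof.

## 4 Identifiability of Features

**Theorem 4.1 (Exact threshold).**

(a) Let $\rho<\rho_\star$, and let $X$ have an $(s,\rho)$-decomposition. Then all its $(s,\rho)$-decompositions have the same number $n$ of features and the same supports. For any imbalance $B$, Algorithm 2 finds exactly these supports, using $O(n)$ calls to Prune in expectation.

(b) Let $s-1$ be a prime power. Some $X$ has two binary, balanced $(s,\rho_\star)$-decompositions with orthonormal features $(v_i)$ and $(v'_j)$ such that $|\langle v_i,v'_j\rangle|\le1/s$ for all $i,j$.

See Appendix B for the proof. By Proposition 3.1, equal supports force corresponding features to lie within angle $2\arcsin\sqrt{2\varepsilon}$ when both error levels are at most $\varepsilon\le1/4$. For bounded $\kappa$, vanishing $\delta$ and growing $s$, the transition is therefore abrupt. Below $\rho_\star$, any two decompositions nearly coincide. At $\rho_\star$, they can be nearly orthogonal. For general $s$, applying (b) with the largest prime below $s$ shows that the threshold is $(1+o(1))s^{-2}$.

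In the regime $s=\Theta(1)$, $\rho\ll n^{-1/2}$, $\mu=o(1)$, with $\kappa$ bounded, part (a) yields exactly $n$ neurons with alignment $1-o(1)$. It requires neither Gaussian features nor comparable frequencies, and $n$ need not be known.

## 5 Width Analysis: Recovery Beyond Identifiability

### 5.1 Main Theorem on Width

For $s\rho<1$, define
$$W_B=\prod_{t\ge1}\bigl(1+Bs(s\rho)^t\bigr),\qquad W(s,\rho)=W_1 .$$

**Theorem 5.1 (Width law).**

(a) Consider any $(s,\rho)$-decomposition with $s\rho<1$. For each $i$, a neuron of Algorithm 1 has buffer $D_i$ with probability at least $p_0=1/(nB^2W_B)$. Hence $\lceil p_0^{-1}\log(n/\zeta)\rceil$ neurons find all supports with probability at least $1-\zeta$. For any $\theta\in(0,1)$, running $O(\theta^{-2})$ times as many and keeping one copy of each frequent buffer gives the same guarantee at width
$$M\le(1+\theta)\,nB^2W_B .$$

(b) Let $q$ be a power of two, let $k$ be odd, and put
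$$s=q^k+1,\qquad\rho=q^{-k-1},\qquad W_0=\prod_{j=0}^{k-1}(1+q^j).$$
Let $n$ be a multiple of $s/\rho$ and let $d\ge C_0\log(nsW_0)$. There is a random binary, balanced $H$ satisfying (H1)–(H3) with the following property. If $V$ is Gaussian and independent of $H$, then any algorithm that sees $X=HV$ and outputs $M$ vectors recovers at most $M/W_0+1$ features in expectation. Moreover, uniformly in $k$,
$$W(s,\rho)=(1+O(1/q))\,W_0 .$$

See Appendix C for the proof. For $d\gg s^4\log n$ and $q\to\infty$, the two parts and Proposition 3.1 show that the optimal width for balanced data is $(1+o(1))\,nW(s,\rho)$. For fixed $k$, this is $(2+o(1))\,ns^{(k-1)/2}$.

**Corollary 5.2.** Fix $\gamma\in(0,1)$ and $\kappa$, and let $\rho=s^{-1-\gamma}$ with $s\to\infty$. For balanced decompositions with $\delta=o(1)$, the worst-case number of neurons per feature needed for recovery lies between $s^{1/(2\gamma)-3/2-o(1)}$ and $s^{1/(2\gamma)+o(1)}$.

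*Proof.* The exponent of $W$ is $\sum_{t\ge1}(1-t\gamma)_++o(1)\le1/(2\gamma)+o(1)$. For the lower bound, let $k$ be the largest odd integer strictly below $1/\gamma$. Let $q$ be the largest power of two with $q^k+1\le s$. Then $q=\Theta(s^{1/k})$, so $q^{-k-1}\le\rho$ for large $s$. Finally, $W_0=\Omega(s^{(k-1)/2})$ and $k\ge1/\gamma-2$. ∎

**Consistency across runs.** The instances in (b) are random projections of orthonormal ones. Before projection, each rival decomposition is a tied SAE with zero loss, exactly $s$ active neurons per sample, and the same activation frequencies. Two independently chosen rivals share an expected fraction $1/W_0$ of their supports. Perfect loss, sparsity and frequency therefore do not imply agreement between runs.

### 5.2 Efficient Learners Need the Extra Width

Now allow the learner to recover whichever valid decomposition it likes. With unlimited time, it needs only one neuron per feature.

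**Theorem 5.3 (Computational width law).** Fix an odd $k\ge13$ and a sufficiently large power of two $q$. Put $s=2(q^k+1)$ and $\rho=2q^{-k-1}$, so that $W(s,\rho)=\Theta_k(s^{(k-1)/2})$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the following problem.

- *Input:* a rational $X$ that has a binary, balanced $(s,\rho)$-decomposition with $n$ orthonormal features.
- *Output:* at most $nW(s,\rho)/s^5$ vectors that recover all features of some $(s,\rho)$-decomposition of $X$ with $\varepsilon\le1/100$.

See Appendix D for the proof. The same reduction excludes randomized algorithms unless $\mathrm{RP}=\mathrm{NP}$. By Theorem 5.1(a), the problem is solvable in randomized polynomial time if $2nW(s,\rho)$ vectors are allowed.

### 5.3 The End of Learnability

**Theorem 5.4.** Let $1/\rho$ be a positive integer, let $\lambda=(1-1/s)^{1/\rho}$, and let $\theta\in(0,1)$. There is a binary, balanced $H$ satisfying (H1)–(H3) with the following property. Suppose $V$ is Gaussian, and an algorithm sees both $X$ and $H$ and outputs at most $e^{c_0\theta^2d}$ vectors $w_m$. Then for each $i$, with probability at least $1-3e^{-c_0\theta^2d}$,
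$$\max_m\cos(w_m,v_i)\le\sqrt{1-\lambda}+\theta .$$

See Appendix E for the proof. Since $\lambda\ge4^{-1/(s\rho)}$, the alignment stays bounded away from one when $s\rho$ is bounded below. Since $1-\lambda\le1/(s\rho)$, it becomes arbitrarily small as $s\rho\to\infty$.

> **Take-away.** Below $s^{-2}$, one neuron per feature is enough. Between $s^{-2}$ and $s^{-1}$, extra width compensates for co-occurrence at the rate $W$. Above $s^{-1}$, no subexponential width does.

## 6 Proof Overview

**Pruning.** A sample has at most $s$ times as many neighbors as a balanced support has members. Each correct draw shrinks the unwanted part of the buffer by a factor $s\rho$. After $t$ correct draws, the odds against another are about $s(s\rho)^t$. Multiplying the resulting probabilities gives $1/W$.

**Rival decompositions.** We take the samples to be the vectors of a quadratic space over $\mathbb F_q$. Each partition of its singular vectors into maximal subspaces gives an orthonormal decomposition of the same data. The classical count of these subspaces matches $W$ factor by factor.

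**Hardness.** We glue copies of this data set along triples of samples. Condition (H3) then forbids prescribed pairs of choices, which lets the copies simulate a Boolean formula. Some copies store an encoded satisfying assignment in their choice of features. A narrow SAE leaves few enough candidates to decode it.

## 7 Conclusion and Future Work

**Conclusion.** Co-occurrence separates identifiability from learnability. Between their thresholds, overparameterization is necessary in the worst case, and its amount follows an explicit law.

**Limitations and future work.** The algorithms initialize from the data and use decoupled neurons with exact quantile biases. We do not determine the threshold for randomly initialized bias adaptation. The leading constant of the width is established only for the parameters of Theorem 5.1(b); for other fixed $\gamma$, the exponent is known to within $3/2$. We do not know whether the dependence on $B$ above $\rho_\star$ is necessary. The lower bounds are worst-case statements, and whether language models have comparable ambiguity is an empirical question.

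## A Pruning and Training

### A.1 The Capture Probability

**Lemma A.1.** Let $C\subseteq A_0$ be a nonempty clique with $|A_0\setminus C|\le\Lambda|C|$. Suppose each member of $A_0\setminus C$ is adjacent to at most $\alpha|C|$ members of $C$, where $\alpha<1$. Then
$$\Pr[\mathrm{Prune}(A_0)=C]\ge\frac{|C|}{|A_0|}\prod_{t\ge1}(1+\Lambda\alpha^t)^{-1}.$$

*Proof.* Continue drawing forever, which does not change the output. Let $A_t$ be the buffer after $t$ draws. Every member of the final buffer is drawn, and draws from $C$ remove no member of $C$. So the output is $C$ if all draws lie in $C$.

Let $\mathbb E_C$ denote expectation when the draws are instead i.i.d. uniform on $C$. The probability that the first $T$ actual draws lie in $C$ is
$$\sum_{\ell_1,\dots,\ell_T\in C}\ \prod_{t=0}^{T-1}\frac1{|A_t|}=\mathbb E_C\prod_{t=0}^{T-1}\frac{|C|}{|A_t|}\ge\prod_{t=0}^{T-1}\frac{|C|}{\mathbb E_C|A_t|}.$$
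The inequality is Jensen's, applied first to the exponential and then to the logarithm. Under $\mathbb E_C$, a sample outside $C$ survives $t$ draws with probability at most $\alpha^t$. Thus $\mathbb E_C|A_t|\le|C|(1+\Lambda\alpha^t)$. Use this for $t\ge1$ and let $T\to\infty$. ∎

### A.2 Proof of Proposition 3.1

Call $m=\sum_{\ell\in D_i}\pi_\ell x_\ell$ *good* if $\pi$ is a probability vector with entries at most $2\kappa/|D_i|$. Good vectors form a convex set that contains the mean of the samples in $D_i$.

For a good $m$, put $\omega=\sum_\ell\pi_\ell h_\ell$, and let $\omega'$ be $\omega$ with its $i$th entry set to zero. Then $\omega_i\ge1$ and $\|\omega\|_1\le\kappa s$. By (H3), $\|\omega'\|_\infty\le2\kappa^2\rho$. Hence (1) gives
$$\|V^\top\omega'\|^2\le\varepsilon,\qquad|\langle m,x_\ell\rangle-\omega_iH_{\ell i}|\le\varepsilon\le\tfrac14\quad\text{for all }\ell .$$
Since $m=\omega_iv_i+V^\top\omega'$ and $\|\omega_iv_i\|^2\ge1/2$, we get $\angle(m,v_i)\le\arcsin\sqrt{2\varepsilon}$.

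Outside $D_i$, the values $\langle m,x_\ell\rangle$ are at most $1/4$. On $D_i$, they lie in $[\frac34\omega_i,(\kappa+\frac14)\omega_i]$. So the active set of $w=m/\|m\|$ is $D_i$. The ratio of any two values on $D_i$ is at most $(4\kappa+1)/3\le2\kappa$. Therefore $g$ is a positive multiple of a good vector, and so is $w+\eta g$. Induction completes the proof. ∎

## B Identifiability of Features: Proof of Theorem 4.1

We use the following theorem of Füredi (1981). Take a finite family of pairwise intersecting sets of size at most $s$, with nonnegative weights. If the sets containing any given element have total weight at most $1$, then the whole family has weight at most $s-1+1/s$.

**Step 1: The supports are exactly the isolated cliques.** Each support is isolated by Lemma 2.2, since $\rho<\rho_\star$.

Conversely, let $C$ be an isolated clique, and let $i$ maximize $\Delta=|C\cap D_i|$. The sets $S_\ell$ with $\ell\in C$ intersect pairwise. Give each weight $1/\Delta$, adding the weights of repeated sets. Füredi's theorem gives $\Delta\ge s\rho_\star|C|$. Each member of $D_i$ is adjacent to all of $C\cap D_i$, so isolation forces $D_i\subseteq C$. As $D_i$ is a maximal clique, $C=D_i$.

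Distinct features have distinct supports by (H3). Isolated cliques depend only on $X$ and $s$, which proves uniqueness.

**Step 2: Algorithm 2.** By Step 1, only supports enter $\mathcal F$. Fix $\ell$, and let $I$ be the set of $i\in S_\ell$ with $D_i\notin\mathcal F$. The sets $C_i=D_i\cap A_0$, for $i\in I$, cover $A_0$. By (H3),
$$|C_i|\ge(1-(s-1)\rho)|D_i|>0 .$$
Thus the algorithm stops exactly when all supports have been found.

A sample outside $D_i$ has at most $s\rho|D_i|\le\alpha|C_i|$ neighbors in $C_i$, where
$$\alpha=\frac{s\rho_\star}{1-(s-1)\rho_\star}=\frac s{s^2-2s+2}<1 .$$
Hence, if Prune returns $C_i$, the algorithm computes $C=D_i$ and accepts it. In particular, these events are disjoint for different $i$.

The sets $C_i$ of size at least $|A_0|/(2s)$ have total size at least $|A_0|/2$. Apply Lemma A.1 to each of them with $\Lambda=2s$. The round succeeds with probability at least
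$$\tfrac12\exp\Bigl(-\frac{2s\alpha}{1-\alpha}\Bigr)=\tfrac12\exp\Bigl(-\frac{2s^2}{(s-1)(s-2)}\Bigr)\ge\tfrac12e^{-9}.$$
This proves (a).

**Step 3: Failure at the threshold.** Let $q=s-1$, and index the samples by the lines of projective $3$-space over $\mathbb F_q$. Let $H$, $H'$ and $P$ be the line–point, line–plane and point–plane incidence matrices. There are $n=(q+1)(q^2+1)$ points and equally many planes.

Each line has $s$ points and lies in $s$ planes. Each point and each plane is incident with $q^2+q+1=1/\rho_\star$ lines. Two points, or two planes, determine one line. So $H$ and $H'$ satisfy (H1)–(H3) with $\rho=\rho_\star$.

Write $J$ for an all-ones matrix of the appropriate shape. Counting incidences gives
$$HP=qH'+J,\qquad PP^\top=q^2I+sJ,\qquad PJ=JP^\top=(q^2+q+1)J .$$
It follows that $O=(P-J/s)/q$ satisfies $HO=H'$ and $OO^\top=I$. Take $V=I$ and $V'=O^\top$. Then $HV=H'V'$, and $\langle v_i,v'_j\rangle=O_{ij}\in\{1/s,-1/(qs)\}$. ∎

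## C The Width Law: Proof of Theorem 5.1

### C.1 The Upper Bound

For $\ell\in D_i$, apply Lemma A.1 with $C=D_i$, $A_0=\Gamma(\ell)$, $\Lambda=Bs$ and $\alpha=s\rho$. The buffer equals $D_i$ with probability at least
$$\sum_{\ell\in D_i}\frac{|\Gamma(\ell)|}{\sum_{\ell'}|\Gamma(\ell')|}\cdot\frac{|D_i|}{|\Gamma(\ell)|\,W_B}\ge\frac{|D_i|^2}{W_B\sum_j|D_j|^2}\ge p_0 .$$
A union bound gives the first width.

For the second, generate $T=\lceil8\theta^{-2}p_0^{-1}\log(n/\zeta)\rceil$ buffers. Keep one copy of each buffer that occurs at least $Tp_0/(1+\theta)$ times. At most $(1+\theta)/p_0$ are kept. By the Chernoff bound, a given support is missed with probability at most $e^{-Tp_0\theta^2/8}\le\zeta/n$. This proves (a).

### C.2 Orthogonal Spreads

Let $q$ be a power of two and let $k$ be odd. Put $K=q^{k+1}$ and $\sigma=q^k+1$. Equip $E=\mathbb F_q^{k+1}\times\mathbb F_q^{k+1}$ with the quadratic form $Q(x,y)=x\cdot y$. Its polar form is $\beta(z,z')=Q(z+z')-Q(z)-Q(z')$.

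A vector is *singular* if $Q$ vanishes on it. A *generator* is a maximal subspace of singular vectors. We use these standard facts (Taylor, 1992):

- There are $\sigma(K-1)$ nonzero singular vectors, and they span $E$.
- Each generator $U$ has $K$ elements and satisfies $U^\perp=U$.
- There are $\prod_{j=0}^k(1+q^j)=\sigma W_0$ generators, and the isometries of $Q$ permute them transitively.

A *spread* is a set of $\sigma$ generators that partition the nonzero singular vectors.

For completeness, we recall the classical construction (Kantor, 1982). Let $\mathrm{tr}:\mathbb F_{q^k}\to\mathbb F_q$ be the trace. Using dual bases, write $Q(x,a,y,b)=\mathrm{tr}(xy)+ab$, with $x,y\in\mathbb F_{q^k}$ and $a,b\in\mathbb F_q$. Take the subspace $\{x=0,\ a=0\}$ and, for each $c\in\mathbb F_{q^k}$, the subspace
$$\{(x,\ a,\ c^2x+c\,\mathrm{tr}(cx)+ca,\ \mathrm{tr}(cx))\}.$$
These are generators, because $\mathrm{tr}(c^2x^2)=\mathrm{tr}(cx)^2$. A vector common to the subspaces for $c\ne c'$ has $t:=\mathrm{tr}(cx)=\mathrm{tr}(c'x)$ and $(c+c')x=t+a$. Taking traces gives $t+a=0$, since $k$ is odd. Thus $x=0$ and $a=0$, and we have a spread. By transitivity, every generator belongs to some spread.

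### C.3 One Data Set with Many Decompositions

Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Take an orthonormal basis of $\mathbb R^{\sigma K}$ consisting of $e_1,\dots,e_\sigma$ and one vector $e_\nu$ for each nonzero singular $\nu$. A *block* is the data set
$$x_z=K^{-1/2}\Bigl(\sum_{j=1}^\sigma e_j+\sum_\nu\chi(\beta(\nu,z))\,e_\nu\Bigr),\qquad z\in E .$$
From now on, a *coset* means a set $C=z+U$ with $U$ a generator. For such a coset and $j\in[\sigma]$, define the *candidate*
$$u_{C,j}=K^{-1/2}\Bigl(e_j+\sum_{\nu\in U\setminus\{0\}}\chi(\beta(\nu,z))\,e_\nu\Bigr).$$
This does not depend on the choice of $z\in C$, since $U^\perp=U$.

**Lemma C.1.**

(a) We have $\langle u_{C,j},u_{C',j'}\rangle=(|C\cap C'|-\mathbf 1\{j\ne j'\})/K$. This is at most $1/q$ when $C\ne C'$.

(b) For every ordered spread $(U_1,\dots,U_\sigma)$, the candidates $u_{z+U_j,j}$ form an orthonormal basis. They are the features of a binary, balanced $(\sigma,1/K)$-decomposition of the block, with supports $z+U_j$.

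(c) The maximal cliques of the block are the cosets.

*Proof.* (a) For $C=z+U$ and $C'=z'+U'$,
$$K\langle u_{C,j},u_{C',j'}\rangle=-\mathbf 1\{j\ne j'\}+\sum_{\nu\in U\cap U'}\chi(\beta(\nu,z-z')).$$
The sum is $|U\cap U'|$ if $z-z'\in(U\cap U')^\perp=U+U'$, and is zero otherwise. In both cases it equals $|C\cap C'|$.

(b) Distinct cosets of one generator are disjoint. Cosets of different members of the spread meet in exactly one point. So (a) gives orthonormality, and (H3) holds with $\rho=1/K$. The partition property gives $x_z=\sum_ju_{z+U_j,j}$.

(c) By (b), $z$ and $z'$ are adjacent exactly when $Q(z-z')=0$. Both $Q$ and $\beta$ vanish on a clique containing $0$, so its span lies in a generator. Translating gives the claim. ∎

### C.4 The Lower Bound

Here $s=\sigma$. Place $n/(\sigma K)$ blocks in mutually orthogonal subspaces of $\mathbb R^n$. Let $G\in\mathbb R^{d\times n}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and let the data be the images of the samples under $G$.

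Independently, choose a uniformly random ordered spread for each block. Lemma C.1(b) then gives $X=HV$, with features of the form $Gu_{C,j}$. Given the spreads, these features are i.i.d. Gaussian, so $V$ is independent of $H$. Since $X$ depends only on $G$, the algorithm's output is independent of the spreads.

There are $nsW_0$ candidates in total. By the Johnson–Lindenstrauss lemma, with probability at least $1-1/n$ the map $G$ preserves their squared norms and inner products to within $0.05$. On this event, images of candidates from different cosets or different blocks have cosine at most
$$0.55/0.95<0.62=\cos(2\arccos0.9).$$
Each output vector therefore recovers candidates from at most one coset of one block.

Condition on such a $G$ and on the output. By transitivity, a given coset is a support with probability $\sigma/(\sigma W_0)=1/W_0$. So at most $M/W_0$ features are recovered in expectation. The exceptional event adds at most $1$.

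It remains to compare the products. We have $s(s\rho)^t=q^{k-t}(1+q^{-k})^{t+1}$. The first $k$ factors of $W$ have product between $W_0$ and $W_0\exp(2k^2q^{-k})$. Since $s\rho\le3/4$, the remaining factors have product at most $\exp(4q^{-1}(1+q^{-k})^{k+2})$. Both exponents are $O(1/q)$ uniformly in $k$. ∎

## D Computational Hardness: Proof of Theorem 5.3

We keep the notation of Appendix C, now with $s=2\sigma$ and $\rho=2/K$. Assume $q\ge1024$, so that $2s\rho\le1/100$. Put $Z=q^{k(k-1)/2}$. Since $s\rho=\Theta(1/q)$, we have $W(s,\rho)=\Theta_k(Z)$. Since $s^5\ge q^{5k}$, for large $q$
$$W(s,\rho)/s^5\le Z/(4K^4).\tag{2}$$

### D.1 Rigidity of a Block

**Lemma D.1.** Suppose a family of cosets covers each pair of distinct adjacent samples of a block exactly once. Then it consists of all cosets of the members of one spread.

*Proof.* The directions of the family's cosets through $z$ form a spread $\Sigma_z$. Let $z'=z+\nu$ with $\nu$ singular, and let $U\in\Sigma_z$. If $\nu\in U$, then $U\in\Sigma_{z'}$.

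Otherwise $\beta(\nu,\cdot)$ is nonzero on $U$, so $z'$ has exactly $q^k=\sigma-1$ neighbors in $z+U$. Each coset of the family that joins $z'$ to such a neighbor meets $z+U$ in only that point. These $\sigma-1$ cosets are therefore distinct, and their directions meet $U$ trivially. The one remaining member of $\Sigma_{z'}$ must contain $U$, and so equals $U$.

Thus $\Sigma_z=\Sigma_{z'}$. Singular vectors span $E$, so $\Sigma_z$ does not depend on $z$. ∎

### D.2 Networks of Blocks

Fix the singular vector $\xi=((1,0,\dots,0),0)$. The *state* of a spread is its member containing $\xi$. Every generator containing $\xi$ is a possible state.

A *test* is a singular vector $\tau\in\xi^\perp$ that is not a multiple of $\xi$. There are at most $K^2/q$ tests. A state *passes* $\tau$ if it contains $\tau$. A state is spanned by the tests that it passes.

A *port* for $\tau$ is a translate of the clique $\{0,\xi,\tau\}$. It lies in a coset of a member of a spread exactly when the state passes $\tau$. Each port meets at most nine translates of any given triple. We can therefore greedily place disjoint ports for any list of at most $K^2/9$ tests, with repetitions allowed.

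A *plug* is a data set of $K$ copies of one unit vector. A *network* is formed from blocks and plugs, called *pieces*, on disjoint sets of coordinates. A *link* identifies a port of a block with a port of another block, or with three samples of a plug. Each identified sample is the sum of its two original vectors. We require that:

- each sample is in at most one link;
- two pieces are joined by at most one link;
- each plug has exactly one link.

The data are rational, since $K$ is a square. An assignment of spreads to the blocks is *consistent* if no test linked to a plug is passed, and no link between blocks has both of its tests passed.

**Lemma D.2.** Each consistent assignment gives a binary, balanced $(s,\rho)$-decomposition of the network with orthonormal features. Conversely, the supports of any $(s,\rho)$-decomposition are the plugs together with the cosets of a consistent assignment.

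*Proof.* For any assignment, take the features from Lemma C.1(b) and the plug vectors. They are orthonormal, their supports have size $K$, and each sample uses at most $2\sigma$ of them. This also shows that the data graph is the union of the graphs of the pieces. Two supports share at most two samples unless both contain an entire link. Consistency excludes that case, so (H3) holds.

Now take any $(s,\rho)$-decomposition. Its supports are maximal cliques by Lemma 2.2. Every connected component contains a block and so is not a clique. Hence every support meets another, and (H3) shows that it has at least $K/2>9$ samples.

We claim that each support lies in one piece. This is clear if it contains an unlinked sample. Otherwise, view the links containing its samples as edges of a simple graph on the pieces. These edges intersect pairwise, so they share a piece or form a triangle. A triangle contains only nine samples, which proves the claim.

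Ports are cliques, so linking creates no new adjacency inside a piece. Every support is therefore a plug or a coset. Every plug occurs, because its unlinked samples must be covered.

Two supports in a block share at most $\rho K=2$ samples. Their intersection is empty or an affine space over $\mathbb F_q$, so they share at most one. An adjacent pair in the block that is not inside a link must be covered by a coset of that block. For a pair $\{z,z+\nu\}$ inside a link, pick $c\in\mathbb F_q\setminus\{0,1\}$. The pair $\{z,z+c\nu\}$ is not inside a link, since ports are not collinear. The coset covering it also contains $z+\nu$.

Lemma D.1 now gives a spread in each block. An inconsistent link would make two supports share three samples, contradicting (H3). ∎

### D.3 Simulating a Formula

A *symbol* is a symmetric $(k+1)\times(k+1)$ matrix $Y$ over $\mathbb F_q$ with zero diagonal and zero first row. There are $Z$ symbols, and they give distinct states $U_Y=\{(x,Yx)\}$.

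Each test $(x,y)$ lies in at most a fraction $1/q$ of these states. Indeed, if $x$ is a multiple of $(1,0,\dots,0)$, the test lies in none. Otherwise, $Y\mapsto Yx$ is a nonzero linear map.

**Switches.** Let $\mathcal P$ be an inclusion-minimal set of tests such that every state passes one of them. The preceding bound gives $|\mathcal P|\ge q\ge3$. By minimality, each test in $\mathcal P$ is the only member of $\mathcal P$ passed by some state.

For $t\le3$, a *$t$-switch* is a block in which all but $t$ tests of $\mathcal P$ are linked to plugs. A consistent assignment must pass at least one of the $t$ free tests. Each free test can be passed alone, without passing a plugged test.

**Variables and clauses.** Consider a CNF formula with at most three distinct variables per clause and at most three occurrences per variable. Represent each variable by a $2$-switch with free tests $\mathsf T$ and $\mathsf F$. Represent each clause with $t$ literals by a $t$-switch. Link the test of a positive literal to $\mathsf F$ of its variable, and the test of a negative literal to $\mathsf T$.

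Given a consistent assignment, declare a variable true when $\mathsf F$ fails. Each clause passes a test, and the test linked to it fails. For a positive literal, this makes the variable true. For a negative literal, $\mathsf T$ fails, so $\mathsf F$ passes and the variable is false. Hence the formula is satisfied.

Conversely, take a satisfying truth assignment. Let each variable switch pass only the test for its value, and let each clause switch pass only the test of one true literal. This is consistent.

**Registers.** A *register* is a block in which each test $\tau$ is linked to $\mathsf F$ of its own variable $c_\tau$. Suppose the truth values are $c_\tau=\mathbf 1\{\tau\in U_Y\}$. In a consistent assignment, every test passed by the register then lies in $U_Y$, so its state is $U_Y$. Conversely, this state violates none of the register's links.

Each block uses at most $K^2/q+4\le K^2/9$ ports, so the construction is a valid network.

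### D.4 Decoding a Narrow SAE

Let $\varphi$ be a SAT instance with $r$ variables. Put $m=\lceil\log_2(8r)\rceil$. Let $\mathbb F$ be the field with $Z^m$ elements, which has polynomial size because $q$ and $k$ are fixed. Identify its elements with strings of $m$ symbols.

Encode $y\in\{0,1\}^r$ by the values of $P_y(t)=\sum_iy_it^{i-1}$ at all $t\in\mathbb F$. The codeword has $L=m|\mathbb F|$ symbols. A circuit of polynomial size $R$ computes it and checks that $y$ satisfies $\varphi$.

Create $R$ registers for each position of the codeword. For each register and test $\tau$, add a subcircuit computing $c_\tau=\mathbf 1\{\tau\in U_Y\}$ from the symbol $Y$ at that position. This is a system of affine equations over $\mathbb F_2$, so $O_k(\log^2q)$ gates suffice.

Convert the gates and the requirement $\varphi(y)=1$ into clauses. Replace repeated occurrences of a variable by copies joined in a cycle of implications. These standard steps give a formula of the form used in D.3, with linear blow-up. Build its network, including the registers.

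The network has $O_k(RLK^2q^{-1}\log^2q)\le RLK^2$ blocks for large $q$. Each block and its plugs contribute at most $\sigma K+K^2/q\le K^2$ features. Thus $n\le RLK^4$.

Suppose $\varphi$ is satisfiable. By Lemma D.2, the network is a valid input. By (2), the supposed algorithm returns at most $RLZ/4$ vectors. They recover some decomposition with $\varepsilon\le1/100$. By Lemma D.2 and D.3, the register states of this decomposition spell $R$ copies of the codeword of a satisfying assignment $y$.

**From neurons to lists.** Consider a register with state $U$. The coset $U$ is a support. Let $v$ be its feature and $\bar x$ the mean of its samples. Proposition 3.1 gives $\angle(v,\bar x)<8.2^\circ$.

Apply the proposition also to the orthonormal decomposition with the same spreads, each ordered with its state first. This gives $\angle(\bar x,u_{U,1})<8.2^\circ$. Some output vector lies within $25.9^\circ$ of $v$, and so has cosine above $0.73$ with $u_{U,1}$.

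Put $Y$ on a register's list if some output vector has cosine at least $0.73$ with that register's $u_{U_Y,1}$. Every list contains the correct symbol. Across all registers and symbols, these candidates have pairwise inner products at most $1/q<2(0.73)^2-1$. So each output vector contributes at most one list entry.

**From lists to a satisfying assignment.** For one of the $R$ copies, the $L$ lists have total size at most $LZ/4$. For at least half of the $t\in\mathbb F$, the $m$ lists describing $P_y(t)$ have average size at most $Z/2$. By the AM–GM inequality, they leave at most
$$(Z/2)^m\le|\mathbb F|/(8r)$$
possible values of $P_y(t)$. Collect these values as points of $\mathbb F^2$. We obtain $N'\le|\mathbb F|^2/(8r)$ points, of which at least $|\mathbb F|/2>\sqrt{rN'}$ lie on the graph of $P_y$.

Given $N'$ distinct points of $\mathbb F^2$, the algorithm of Guruswami and Sudan (1999) lists all polynomials of degree at most $r$ through more than $\sqrt{rN'}$ of them. The first coordinates need not be distinct, and the running time is polynomial in $N'$ and $|\mathbb F|$. Checking the listed polynomials yields a satisfying assignment.

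Run this procedure with a polynomial time limit, and accept only if it produces a satisfying assignment. This decides SAT in polynomial time. ∎

## E The End of Learnability: Proof of Theorem 5.4

Put $K=1/\rho$. Index the features by the grid $[s]^K$ and the samples by its axis-parallel lines, and let $H$ be the incidence matrix. Each line has $s$ points, each point lies on $K$ lines, and two points share at most one line. So (H1)–(H3) hold.

The kernel of $H$ is $(\mathbf 1^\perp)^{\otimes K}$, where $\mathbf 1\in\mathbb R^s$ is the all-ones vector. Its orthogonal projector $\Pi$ has every diagonal entry equal to $\lambda$. Let $a_i$ and $z_i$ be the $i$th rows of $(I-\Pi)V$ and $\Pi V$. Then
$$v_i=a_i+z_i,\qquad a_i\sim\mathcal N(0,(1-\lambda)I_d/d),\qquad z_i\sim\mathcal N(0,\lambda I_d/d).$$
The vector $z_i$ is independent of $X=H(I-\Pi)V$, and hence of the output.

Normalize the output vectors to unit length. For small enough $c_0$, Gaussian concentration and a union bound show that each of the inequalities
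$$\|a_i\|\le\sqrt{1-\lambda}+\theta/4,\qquad\|v_i\|\ge1-\theta/4,\qquad\max_m\langle w_m,z_i\rangle\le\theta/4$$
fails with probability at most $e^{-c_0\theta^2d}$. When all three hold, $\langle w_m,v_i\rangle\le\sqrt{1-\lambda}+\theta/2$ for every $m$. Since a cosine is at most $1$, the lower bound on $\|v_i\|$ gives $\cos(w_m,v_i)\le\sqrt{1-\lambda}+3\theta/4$. ∎
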